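# Resubmission and Institutional Memory in Conference Peer Review: Optimal Asymptotic Tradeoffs under Gaussian Reviews

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yu, Schoenebeck, and Kempe model peer review as a game in which rejected papers can be resubmitted. They analyze authors who know their paper's quality, and simulate authors who learn it from reviews. We determine the optimal tradeoff between conference quality and review burden for learning authors, as the budget $B$ of reviews per paper grows. We assume Gaussian review noise, a continuous quality prior, author signals with bounded likelihood ratios, and the same number of reviews for every submission.

Without resubmission, the least possible loss in quality is of order $1/B$. With resubmission to a memoryless conference, it is $(C_*+o(1))(\ln B/B)^{3/2}$ for an explicit constant $C_*$. At any asymptotic optimum, two thirds of all reviews go to resubmissions. If the conference keeps one of $k$ labels per paper, the least loss is $B^{-3/2}/k+B^{-2}$, up to logarithmic factors. The lower bounds hold for arbitrary author behavior. The upper bounds are attained in an equilibrium of selfish Bayesian authors, for a suitable discount factor.

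## 1 Introduction

Much of the work of a program committee goes into papers that another committee has already rejected. The new committee usually cannot see the old reviews, so the earlier effort seems wasted. Conferences have responded by discouraging resubmission or by asking for past reviews.

Zhang et al. (2023) give a model in which such measures can be evaluated. A conference commits to an acceptance policy, and after each rejection an author either resubmits or takes an outside option. Their theory concerns *noiseless* authors, who know the quality of their papers. Such authors resubmit until accepted, and their rejections teach nobody anything.

When authors are uncertain, old reviews have a use even if the conference forgets them. The author has read them all, and she decides whether the paper comes back. She therefore acts as the memory of the system, although she pursues her own interest and can communicate only by giving up. We ask three questions.

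- How close to perfect selection can a memoryless conference come with a given review budget, and how much does the authors' self-interest cost?
- How much resubmission should a well-designed system have?
- What does institutional memory add, and how much of it is needed?

### 1.1 Summary of Results

The *loss* of a conference is the amount by which its quality falls short of accepting exactly the papers of positive quality. All results use the assumptions listed in the abstract and made precise in Section 2.

*Noisy Authors.* We give asymptotic formulas for the equilibrium loss and review burden as authors become patient, uniformly in the number of reviews per submission (Theorem 1). Authors solve their optimal stopping problem exactly, and the conference's prestige is endogenous. Even with one review per submission, the loss tends to zero.

*The Optimal Memoryless Tradeoff.* Theorem 2 determines the least loss of a memoryless conference, including the leading constant. For a suitable discount factor, a threshold policy with selfish authors attains it. No other memoryless policy, cap on resubmissions, or author behavior does asymptotically better. At the optimum, a paper is submitted three times on average.

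*Memory in the System.* Theorems 3 and 4 cover each type of memory considered by Zhang et al., as well as records of limited size. In the table, $p$ is the prior density and $\sigma^2$ is the review variance. A tilde hides powers of $\ln B$.

| Policy class | Least loss with $B$ reviews per paper |
|---|---|
| One submission only | $\Theta(B^{-1})$ |
| Memoryless, with an optional cap | $\big(\tfrac{3\sqrt3}{16}+o(1)\big)\,p(0)^2\sigma^3(\ln B/B)^{3/2}$ |
| Round-dependent rules | $\tilde\Theta(B^{-3/2})$ |
| One of $k$ labels per paper | $\tilde\Theta(B^{-3/2}/k+B^{-2})$ |
| Review following, or unrestricted memory | $\tilde\Theta(B^{-2})$ |

Thus the authors' memory supplies half of the possible improvement in the exponent. The conference obtains the other half by keeping about $\frac12\log_2B$ bits per paper.

### 1.2 Related Work

The model, the quality–burden tradeoff, and the threshold that makes a borderline author indifferent are due to Zhang et al. (2023). Their findings on noisy authors and review following come from simulations. Recent work studies submission fees (Fourie 2026), staged reviewing (Arbuzov et al. 2026), the reproducibility of decisions (Schaeffer 2026), and simulated resubmission load (Jin et al. 2026). We know of no earlier characterization of the optimal tradeoff with learning authors.

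Self-selection induced by tests is studied by Tetenov (2016) and by Zhang, Cheng, and Conitzer (2021). Henry and Ottaviani (2019) and McClellan (2022) study approval when an agent can stop experimenting and the evaluator sees the accumulated evidence. Cetemen and Dilmé (2026) design dynamic tests for an agent who knows his type. Our evaluator forgets some or all of the evidence.

Several tools come from sequential analysis. The exponent 2 for unrestricted memory corresponds to the scaling of Chernoff's (1961) test for the sign of a normal mean. Our author's problem resembles a one-armed bandit (Chernoff and Ray 1965). The squared logarithm in Theorem 1 and our comparison stopping rule follow Lai (1987), and the accompanying change of measure follows Lai and Robbins (1985).

Testing with finite memory goes back to Hellman and Cover (1970); see Berg et al. (2024) for a survey. Leighton and Rivest (1986) used the Markov chain tree theorem for memory lower bounds, as we do. Our counter is a discrete form of Page's (1954) cumulative sum rule. The new feature here is the division of control. One party can accept but forgets, while the other remembers but can only stop. This division produces the exponent $3/2$.

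## 2 Model

We use the Gaussian model of Zhang et al. (2023), with noisy authors.

### 2.1 Paper Qualities and Signals

A paper's quality $Q$ has a bounded, continuous, strictly positive density $p$ on $\mathbb R$, with $\mathbb E|Q|<\infty$. Given $Q=q$, reviews are independent draws from $\mathcal N(q,\sigma^2)$.

The author has a private signal, independent of the reviews given $Q$. Its likelihoods satisfy $\alpha_q(s)\le\Lambda\alpha_{q'}(s)$ for all $q,q',s$ and some constant $\Lambda$. This includes uninformed authors. The author signals in the simulations of Zhang et al. also have bounded likelihood ratios.

### 2.2 Conference Acceptance Policy and Quality

A policy specifies the number $m$ of reviews per submission and a possibly randomized rule for accepting a paper based on its reviews so far. It is *memoryless* if it applies the same rule in every round, using only that round's reviews and fresh randomness.

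We imagine the reviews of all rounds as drawn in advance. Let $A\in\{1,2,\dots,\infty\}$ be the round in which the paper would be accepted if its author never gave up. The conference's quality is $\mathbb E[Q;\text{accepted}]$, and its *loss* is
$$L=\mathbb E[Q^+]-\mathbb E[Q;\text{accepted}].$$

### 2.3 Author Utility and Decisions

The author sees all her reviews. A *strategy* is a possibly randomized stopping time $D\in\{0,1,\dots,\infty\}$, the number of rejections after which she quits. Her utility is $V\eta^{A-1}$ if $A\le D$, and $\eta^D$ otherwise. Here $\eta\in(0,1)$ is the discount factor and $V$ is the conference's prestige. We write $\delta=1-\eta$.

An *equilibrium* is a strategy and a value $V$ such that the strategy maximizes expected utility given $V$, and $V=1+\mathbb E[Q\mid\text{accepted}]$. Perfect selection gives prestige $V^*=1+\mathbb E[Q\mid Q>0]$. We fix the interval $I=[(1+V^*)/2,\,2V^*]$.

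### 2.4 Review Burden and Tradeoffs

A paper is submitted $T=\min\{A,D\}$ times. The *review burden* is $R=m\,\mathbb E[T]$, and the steady-state *acceptance rate* is $\Pr[\text{accepted}]/\mathbb E[T]$. We minimize $L$ subject to $R\le B$.

Our lower bounds hold for every strategy. They therefore cover every discount factor and every equilibrium. They also cover caps on resubmission, since a cap only truncates $D$.

A bound is *attained in equilibrium* if some policy in the given class, some discount factor, and some equilibrium satisfy it. One may think of the discount factor as set by the length of the review cycle.

Throughout, $c$ and $C$ denote positive constants depending only on $p,\sigma,\Lambda$, and $\Phi$ is the standard normal cdf.

## 3 Noisy Authors: Calibrated Thresholds

Zhang et al. show that a noiseless author is indifferent about submitting when her acceptance probability is $1/\rho$, where $\rho=(V-\eta)/(1-\eta)$. We use the threshold that places this indifference at quality zero.

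**Definition 1.** The policy *calibrated to $V$* accepts a submission when the average of its $m$ reviews is at least $z\sigma/\sqrt m$, where $\Phi(-z)=1/\rho$. A *calibrated equilibrium* is an equilibrium of this policy whose prestige is that same $V$, with $V\in I$.

Define
$$\mathcal L(m,N)=\frac{p(0)\sigma^2\ln^2N}{2mN},\qquad \mathcal R(m,N)=m+\frac{p(0)\sigma\sqrt m\,N}{\sqrt{2\ln N}}.$$

**Theorem 1.** *There is $\eta_0<1$ such that a calibrated equilibrium exists for all $m\ge1$ and $\eta\in(\eta_0,1)$. As $\eta\to1$, uniformly over $m$ and over calibrated equilibria,*
$$V\to V^*,\qquad L\sim\mathcal L(m,\rho),\qquad R\sim\mathcal R(m,\rho).$$

The proof is in Appendix A.3. Under a calibrated policy, an author gains from submitting exactly when her paper is good. Near quality zero, her cost of submitting a bad paper is proportional to the conference's expected loss from it. We can therefore bound the loss by her regret, and bound her regret by that of any convenient stopping rule. Her optimal rule never has to be computed.

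These two formulas are also lower bounds for all memoryless policies.

**Proposition 1.** *Consider any sequence of memoryless policies and strategies in which a submission of quality zero is accepted with probability $1/N$, where $N\to\infty$ and $m$ is arbitrary.*

*(a) $L\ge(1-o(1))\mathcal L(m,N)$.*

*(b) If $mL\ln N\to0$, then $R\ge(1-o(1))\mathcal R(m,N)$.*

The proof is in Appendix A.2.

## 4 Noisy Authors: Tradeoffs and Acceptance Rate

### 4.1 The Optimal Tradeoff

**Theorem 2.** *Let $L^*(B)=\frac{3\sqrt3}{16}\,p(0)^2\sigma^3(\ln B/B)^{3/2}$, and let $B\to\infty$.*

*(a) Every memoryless policy and every strategy with $R\le B$ have $L\ge(1-o(1))L^*(B)$.*

*(b) There are calibrated equilibria with $R\le B$ and $L\sim L^*(B)$, for a discount factor with $1-\eta=\Theta((B\ln B)^{-1/2})$.*

*(c) Any memoryless policies and strategies with $R\le B$ and $L\sim L^*(B)$ have $m\sim B/3$ and $\mathbb E[T]\to3$. Hence the share of reviews spent on resubmissions tends to $2/3$, and the acceptance rate tends to $\Pr[Q>0]/3$.*

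The proof is in Appendix A.4. To see where the exponent comes from, ignore logarithms and suppose a borderline paper needs $N$ rounds to be accepted. Its author sees $mN$ reviews, so the loss is about $1/(mN)$.

The conference cannot distinguish qualities within $1/\sqrt m$ of zero. All good papers in that window therefore need about $N$ rounds, and the burden is about $m+\sqrt mN$. Spending a share $s$ of the budget on first submissions makes $mN$ proportional to $\sqrt s(1-s)B^{3/2}$. This is largest at $s=1/3$.

### 4.2 Discount Factor

For noiseless authors, Zhang et al. prove that patience worsens the tradeoff. For noisy authors under calibrated policies, its effect changes sign. Fix a large $\rho\le B$ and take the largest affordable $m$. Theorem 1 gives
$$L=\Theta\Big(\frac{\ln^2\rho}{B\rho}+\frac{\rho\ln\rho}{B^2}\Big).$$
Patience helps until $\rho$ is of order $\sqrt{B\ln B}$, because authors stay long enough to learn. Beyond that point, the cost of their resubmissions dominates.

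## 5 Institutional Memory

We consider three kinds of memory. The first two include the corresponding classes of Zhang et al.

- **Round-dependent.** The decision depends on the round number, the current reviews, and fresh randomness.
- **Review following.** Up to a cap on submissions, the paper is accepted when its expected quality given all its reviews reaches a round-dependent threshold.
- **$k$ labels.** Each paper carries one of $k$ labels, initially the same for all papers. The decision and the next label depend only on the current label, the current reviews, and fresh randomness. The case $k=1$ is memoryless.

**Theorem 3.** *For large $B$, every strategy with $R\le B$ satisfies:*

*(a) $L\ge c/B$ if only one submission is allowed;*

*(b) $L\ge c/B^2$ under every policy;*

*(c) $L\ge c/(B^{3/2}\sqrt{\ln B})$ under every round-dependent policy;*

*(d) $L\ge c/(kB^{3/2}\sqrt{\ln B})$ under every policy with $k$ labels.*

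**Theorem 4.** *For large $B$, the following losses are attained in equilibrium with $R\le B$:*

*(a) $O(1/B)$ with one submission;*

*(b) $\tilde O(B^{-2})$ with review following;*

*(c) $\tilde O(B^{-3/2}/k+B^{-2})$ with $k$ labels, uniformly in $k\ge1$.*

The proofs are in Appendices A.5 and A.6. A record with $k$ labels narrows the window of indistinguishable qualities by a factor of about $k$, and no more. The conference can then afford $k$ times as many rounds for the papers inside the window. A counter that rises after a favorable round and falls after an unfavorable one achieves this.

## 6 Discussion and Conclusion

### 6.1 Implications

*Resubmission.* A system that spends most of its reviews on rejected papers need not be inefficient. Resubmission is how a memoryless conference directs reviews to the hardest cases. In our model, forbidding it worsens the loss by a polynomial factor.

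*Institutional Memory.* What is remembered matters. Counting previous submissions improves the loss by a factor of at most $O(\ln^2B)$. A running tally of how those submissions fared can change the exponent.

### 6.2 Limitations and Future Directions

Our results are asymptotic, and the optimal memoryless panels are much larger than real ones. The upper bounds choose the discount factor and select an equilibrium. We do not determine the optimal tradeoff for a fixed discount factor.

Bounded likelihood ratios ensure that every patient author submits at least once. Without this assumption, very pessimistic authors of good papers may add to the loss. It also remains open what happens with non-Gaussian noise, varying panel sizes, or a conference that has both a round counter and $k$ labels.

## Appendix A: Additional Proofs

### A.1 Preliminaries

Let $\kappa=\sigma/\sqrt m$ and $X=Q/\kappa$. The *score* $Y_t$ is the average review in round $t$ divided by $\kappa$. Given $X=x$, the scores are independent $\mathcal N(x,1)$ variables. We write $P_x,E_x$ for this conditional law, and put $W_t=Y_1+\dots+Y_t$.

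The density $f(x)=\kappa p(\kappa x)$ of $X$ satisfies, uniformly in $m$,
$$f\le C\kappa,\qquad f\ge c\kappa\text{ on }[-1,1],\qquad f(x)\sim\kappa p(0)\text{ as }x\to0.$$
Let $\mathrm{err}(x)$ be the probability of eventual acceptance if $x<0$, and of no acceptance if $x>0$. Then
$$L=\kappa\int|x|\,\mathrm{err}(x)f(x)\,dx=L^-+L^+,$$
where $L^-$ and $L^+$ are the contributions of $x<0$ and $x>0$.

We use three standard facts. First, let $E$ be determined by the author's signal, independent randomness, and the first $n$ rounds. Cauchy–Schwarz applied to the likelihood ratio gives
$$P_x[E]^2\le\Lambda e^{n(x-x')^2}P_{x'}[E].\tag{1}$$
Second, let $a(x)$ be the probability of an event determined by one round's reviews and fresh randomness, with $a(0)=\Phi(-z)$. The Neyman–Pearson lemma gives
$$\Phi(-z-|x|)\le a(x)\le\Phi(-z+|x|).\tag{2}$$
Third, $\ln\Phi$ is concave, and
$$s\le(\ln\Phi)'(-s)\le s+1\qquad(s\ge0).\tag{3}$$
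If $\Phi(-z)=1/N$ and $N\to\infty$, then $z\sim\sqrt{2\ln N}$ and $e^{z^2/2}\le N$.

**Lemma 1.** *For every policy and strategy:*

*(a) $\Pr[D=0]\le CL$, and hence $R\ge(1-CL)m$.*

*(b) If $n\ge1$ and $P_0[T\le n]\ge1/100$, then $L\ge c/(mn)$.*

*Proof.* (a) For every $x$ we have $P_x[D=0]\ge\Pr[D=0]/\Lambda$. Hence $L\ge\mathbb E[Q^+]\Pr[D=0]/\Lambda$.

(b) One of the events "accepted by round $n$" and "abandoned by round $n$" has $P_0$-probability at least $1/200$. By (1), it has $P_x$-probability at least $c$ whenever $|x|\le n^{-1/2}$. It is an error on one side of zero, so $L\ge c\kappa^2/n$. ∎

A wrong outcome has probability at most $\Pr[|Q|\le\sqrt L]+\sqrt L\le C\sqrt L$. The induced prestige $1+\mathbb E[Q\mid\text{accepted}]$ therefore tends to $V^*$ as $L\to0$. Fix $\varepsilon_0>0$ such that it is well defined and lies in $I$ whenever $L\le\varepsilon_0$.

**Lemma 2.** *Fix $m$ and $\eta$. For each $v\in I$, let a deterministic policy with acceptance round $A_v$ be given, such that $\Pr[A_{v'}\ne A_v]\to0$ as $v'\to v$. Suppose that, for each $v$, every best response to that policy at prestige $v$ has $L\le\varepsilon_0$. Then for some $v\in I$, the policy has an equilibrium with prestige $v$.*

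*Proof.* As in Baxter and Chacon (1977), represent a strategy by $y_t=\Pr[D\ge t\mid\text{signal, reviews}]$. These are the nonincreasing $[0,1]$-valued sequences in which $y_t$ depends only on information available before round $t$. They form a convex set, compact in the product weak-* topology. Expected utility is
$$1+\sum_{t\ge1}\eta^{t-1}\,\mathbb E\big[y_t\big((v-1)\mathbf 1_{A_v=t}-\delta\mathbf 1_{A_v>t}\big)\big].\tag{4}$$
The acceptance probability is $\sum_t\mathbb E[y_t\mathbf 1_{A_v=t}]$, and the quality is $\sum_t\mathbb E[y_tQ\mathbf 1_{A_v=t}]$. All three are affine in $y$ and jointly continuous in $(v,y)$.

The best responses to $v$ thus form a nonempty compact convex set, with closed graph in $v$. The prestiges they induce form a nonempty closed subinterval of $I$, again with closed graph. Kakutani's theorem gives a fixed point. ∎

We will also use the fact that a best response is almost surely optimal conditional on each history it reaches. Otherwise, substituting a better continuation would increase utility.

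### A.2 Proof of Proposition 1

Let $a(x)$ be the acceptance probability of one submission, with $a(0)=1/N=\Phi(-z)$. Each round is independent of the past given $X$, so
$$P_x[\text{accepted}]=a(x)E_x[T].\tag{5}$$

(a) We prove the following statement, which implies (a) and is used again below:
$$\text{if }L^+\le\kappa^2\ln^3N/N,\text{ then }L^-\ge(1-o(1))\mathcal L(m,N).\tag{6}$$

Fix $\varepsilon\in(0,1/4)$. Take $y\in[N^{-1/2+\varepsilon},1/\ln N]$ and put $\ell=\ln(Ny^2)\ge2\varepsilon\ln N$. The bound on $L^+$ yields an $x\in[\varepsilon y/2,\varepsilon y]$ with $\mathrm{err}(x)=O_\varepsilon(e^{-\ell}\ln^3N)$. Let
$$n=\lfloor2(1-\varepsilon)\ell/(x+y)^2\rfloor.$$
Uniformly in $y$, we have $n\to\infty$ and $n/N\to0$.

Consider the log-likelihood ratio of the first $n$ scores for $-y$ against $x$. Under $P_{-y}$, it has mean at most $(1-\varepsilon)\ell$ and variance at most $2\ell$. Split according to whether it exceeds $(1-\varepsilon/2)\ell$. Chebyshev's inequality gives
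$$P_{-y}[D\le n,\ D<A]\le\Lambda e^{(1-\varepsilon/2)\ell}\,\mathrm{err}(x)+\frac{8}{\varepsilon^2\ell}=o(1).$$

By (2) and (3), $a(-y)\sim1/N$. Thus $P_{-y}[A\le n]=o(1)$, and $E_{-y}[T]\ge(1-o(1))n$. By (5),
$$\mathrm{err}(-y)\ge(1-o(1))\frac{1-\varepsilon}{(1+\varepsilon)^2}\cdot\frac{2\ln(Ny^2)}{Ny^2}.$$
Over our range of $y$,
$$\int\frac{2\ln(Ny^2)}{y}\,dy=(1-4\varepsilon^2-o(1))\frac{\ln^2N}2.$$
Integrating the bound on $\mathrm{err}(-y)$ against $\kappa yf(-y)$ and letting $\varepsilon\to0$ proves (6).

(b) For $x>0$, (2), (3), and (5) give $E_x[T]\ge(1-\mathrm{err}(x))Ne^{-(z+1)x}$. Since $0\le\mathrm{err}\le1$,
$$\int_0^1\mathrm{err}(x)\,dx\le\Big(2\int_0^1x\,\mathrm{err}(x)\,dx\Big)^{1/2}\le C\sqrt{mL}=o(1/z).$$
For fixed $K$, papers with $0<X<K/z$ therefore contribute at least $(1-e^{-K}-o(1))p(0)\kappa N/z$ to $\mathbb E[T]$. By Lemma 1(a), the other papers contribute at least $1-o(1)$. Let $K\to\infty$ and multiply by $m$. ∎

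### A.3 Proof of Theorem 1

We prove the two formulas for every best response to the policy calibrated to any $v\in I$, uniformly in $v$ and $m$. They imply $L\to0$, and hence the claim about $V$. The round $A_v$ is almost surely finite and locally constant in $v$, so Lemma 2 then gives existence.

Write $N=\rho$, so that $\delta=\Theta(1/N)$. Define
$$a(x)=\Phi(x-z),\qquad g(x)=a(x)-\frac1N,\qquad G(x)=\frac{g(x)}{\delta+\eta a(x)}.$$
By (4), expected utility is $1+(v-\eta)\,\mathbb E\sum_{t=1}^T\eta^{t-1}g(X)$. We call the last expectation the author's *gain*. Quitting gains $0$, and never quitting gains $G(x)$ given $X=x$.

By (3), $a(-y)\le e^{-zy}/N$ and $a'(-y)\le(z+1)/N$ for $y\ge0$. On $[-1/z,1/z]$, we have $a=\Theta(1/N)$ and $a'=\Theta(z/N)$. Also, $G$ is increasing and bounded. Hence, for $y\ge0$,
$$zy\,a(-y)\le|g(-y)|\le\frac{\min\{1,(z+1)y\}}N,\tag{7}$$
$$G(y)\ge c\min\{1,zy\},\qquad|G(\pm y)|\le C\min\{1,zy\}.\tag{8}$$

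With $g^-=\max\{-g,0\}$, define
$$b_t=\mathbb E[g^-(X);T>t]+\mathbb E[G^+(X);D=t<A],\qquad r_t=\sum_{s\ge t}\eta^{s-t}b_s.$$
Then $r_t$ is the expected shortfall of the continuation gain from $G^+(X)$, taken on the event $\{D\ge t,A>t\}$. By optimality, no other continuation on this event has smaller shortfall. Put $M=z\mathcal L(m,N)/\kappa=p(0)\kappa z\ln^2N/(2N)$.

**Step 1: $r_1\le(1+o(1))M$.** Fix $\varepsilon\in(0,1)$, and call $\lceil(1+\varepsilon)^j\rceil$, $j\ge0$, the *grid times*. Let $D'$ be the first grid time $t$ with
$$W_t\le-\sqrt{2t\ln^+(N/t)}.$$
Comparison with $D'$ gives
$$r_1\le\mathbb E[G^+(X);D'<\infty]+\mathbb E\big[g^-(X)\min\{D'-1,1/\delta\}\big].$$

For $x>0$, the stopping condition holds at time $t$ with probability at most $\min\{1,t/N\}e^{-tx^2/2}$. By (8), each grid time contributes at most $C\kappa z\min\{1/t,1/N\}$ to the first term. That term is therefore $O_\varepsilon(\kappa z\ln N/N)=o(M)$.

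Now let $x=-y$ with $Ny^2\ge e$, and put $n=2(1+\varepsilon)^2\ln(Ny^2)/y^2$. For $t\ge n$ we have $\ln^+(N/t)\le\ln(Ny^2)$. Continuing past a grid time $t\ge n$ thus requires $W_t>-ty/(1+\varepsilon)$, which has probability at most $e^{-\varepsilon^2ty^2/8}$. Every integer $s\ge1$ has a grid time in $[s/(1+\varepsilon),s]$. Summing $P_{-y}[D'>s]$ gives
$$E_{-y}[D'-1]\le\frac{2(1+\varepsilon)^3\ln(Ny^2)+16/\varepsilon^2}{y^2}.$$

We integrate the second term using (7).

- The range $y\le\sqrt{e/N}$ contributes $O(\kappa z/N)$, by the bound $1/\delta$.
- The range $\sqrt{e/N}\le y\le1/z$ contributes at most $((1+\varepsilon)^3+o(1))M$.
- The range $y\ge1/z$ contributes $O_\varepsilon(\kappa z\ln N/N)$, since $g^-\le1/N$.

Letting $\varepsilon\to0$ completes the step.

**Step 2: Removing the discount.** At time $t\ge1$, compare with quitting at once if $W_t\le0$ and never quitting otherwise. This gives $r_t\le\mathbb E[|G(X)|;A>t,XW_t\le0]$. For every $x$, either $a(x)\ge c/N$ or $x^2\ge1/z^2\ge1/N$. Hence
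$$P_x[A>t,\,xW_t\le0]\le\min\{e^{-ta(x)},e^{-tx^2/2}\}\le e^{-ct/N}e^{-tx^2/4}.$$
By (8), $r_t\le C\kappa ze^{-ct/N}/t$. Consequently $\delta\sum_{t\ge2}r_t=O(\kappa z\ln N/N)=o(M)$.

Let $\Gamma^-=\mathbb E[g^-(X)(T-1)^+]$ and $\Gamma^+=\mathbb E[G^+(X);1\le D<A]$. Then
$$\Gamma^-+\Gamma^+=\sum_{t\ge1}b_t=r_1+\delta\sum_{t\ge2}r_t\le(1+o(1))M.\tag{9}$$

**Step 3: Authors do not quit too early.** From any history, the author may submit $\lceil z^5\rceil$ more times. She then quits if the new scores average less than $1/(2z)$, and otherwise never quits. For $x\le0$ or $x\ge1/z$, this test errs with probability at most $e^{-z^3/8}\le1/N$.

This plan gains at least $c$ for $x\ge1/z$, at least $0$ for $x\ge0$, and at least $-Cz^5/N$ for $x<0$. So at any history where she quits,
$$\frac{\Pr[X\ge1/z\mid\text{history}]}{\Pr[X<0\mid\text{history}]}\le\frac{Cz^5}N.\tag{10}$$
Initially the numerator is at least $\Pr[Q\ge\sigma]/\Lambda$. Hence $D\ge1$.

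After round $t\ge1$, the posterior density is proportional to $f(x)\lambda_t(x)$ up to a factor $\Lambda$, where $\lambda_t(x)=e^{xW_t-tx^2/2}$. Suppose $W_t>2t/z-z/2$. Then $\lambda_t\ge1/e$ on $[1/z,2/z]$, while
$$\int_{-\infty}^0\lambda_t(x)\,dx\le\int_0^\infty e^{yz/2-y^2/2}\,dy\le CN^{1/4}.$$
The odds in (10) are then at least $c/(zN^{1/4})$, so she does not quit.

It follows that on $\{D<A\}$, we have $(\ln\lambda_D)'(x)\le-z/2$ for $x\ge2/z$. Changing measure on this event gives
$$\mathrm{err}(x)\le\Lambda e^{-z(x-x')/2}\,\mathrm{err}(x')\qquad(x\ge x'\ge2/z).$$
Average over $x'\in[2/z,3/z]$, where $Gf\ge c\kappa$. This yields $\mathrm{err}(x)\le Cze^{-zx/2}\Gamma^+/\kappa$ for $x\ge3/z$. On $[0,3/z]$, (8) gives $x\le CG(x)/z$. Integrating over the two ranges,
$$L^+\le C\kappa\Gamma^+/z.\tag{11}$$

**Step 4: The loss.** By (5) and (7), treating the first submission separately,
$$L^-=\kappa\,\mathbb E[|X|a(X)T;X<0]\le\kappa\Gamma^-/z+O(\kappa^2/N).\tag{12}$$
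By (9) and (11), $L^+=O(\mathcal L(m,N))$, so (6) applies. Together with (12), it gives $\Gamma^-\ge(1-o(1))M$. Then (9) forces $\Gamma^-\sim M$ and $\Gamma^+=o(M)$. Now (6), (11), and (12) give $L\sim\mathcal L(m,N)$.

**Step 5: The burden.** Proposition 1(b) gives the lower bound. For $x<-1/z^2$ we have $g^-(x)\ge c/(zN)$. These papers contribute at most $CzN\Gamma^-=o(\kappa N/z)$ to $\mathbb E[T-1]$.

For the other papers, use $E_x[T-1]\le1/a(x)-1$. The ranges $[-1/z^2,0]$ and $[z,\infty)$ contribute $O(\kappa N/z^2)$ and $O(\kappa)$. On $[0,z]$, (3) gives
$$1/a(x)\le Ne^{-zx+x^2/2}\le Ne^{-zx/2}.$$
Substitute $x=s/z$ and apply dominated convergence. This range contributes at most $(1+o(1))p(0)\kappa N/z$. Hence $R\sim\mathcal R(m,N)$. ∎

### A.4 Proof of Theorem 2

For (a) and (c), it suffices to consider sequences with $R\le B$ and $L\le2L^*(B)$. Lemma 1(a) gives $m\le(1+o(1))B$, so $mL\le B^{-1/2+o(1)}$. Write $a(0)=1/N=\Phi(-z)$. This probability is positive, since otherwise nothing is accepted.

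We have $P_0[T\le N]\ge1-e^{-1/2}$, so Lemma 1(b) gives $N\ge B^{1/2-o(1)}$. Next, $mL\to0$ implies $\int_{1/2}^1\mathrm{err}(x)\,dx\to0$. By (2) and (5), $B\ge R\ge c/\Phi(1-z)$, and so $\ln N=O(\ln B)$. Both parts of Proposition 1 therefore apply.

Put $s=m/B$ and $r=R/B\le1$. Proposition 1(b) gives
$$\frac{mN}{\sqrt{2\ln N}}\le\frac{B^{3/2}}{p(0)\sigma}\sqrt s\,(r-s+o(1)).$$
Insert this into Proposition 1(a), using $\ln N\ge(\frac12-o(1))\ln B$:
$$L\ge(1-o(1))\,\frac{p(0)^2\sigma^3}{8\sqrt s\,(r-s+o(1))}\Big(\frac{\ln B}B\Big)^{3/2}.$$
On $0\le s\le r\le1$, the function $\sqrt s(r-s)$ has maximum $2/(3\sqrt3)$, attained only at $(s,r)=(1/3,1)$. This proves (a). It also proves (c), because $\mathbb E[T]=r/s$, $\Pr[T\ge1]\to1$, and $\Pr[\text{accepted}]\to\Pr[Q>0]$.

For (b), take $m=\lfloor B/3\rfloor$. Choose $\eta\to1$ so that $N^*=(V^*-\eta)/(1-\eta)$ satisfies $\mathcal R(m,N^*)=(1-\varepsilon)B$. Then $N^*=\Theta(\sqrt{B\ln B})$. By Theorem 1, a calibrated equilibrium has $\rho\sim N^*$, has $R\le B$ for large $B$, and has $L\sim L^*(B)/(1-3\varepsilon/2)$. Let $\varepsilon\to0$ slowly. ∎

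### A.5 Proof of Theorem 3

We may assume that $L$ is small, so $m\le2B$ by Lemma 1(a). Part (a) is then Lemma 1(b) with $n=1$.

For (b), let $n=C_1B^2/m$. If $P_0[T\le n]\ge1/2$, Lemma 1(b) gives $L\ge c/B^2$. Otherwise, (1) gives $P_x[T>n]\ge c$ for $|x|\le n^{-1/2}$. Then $R\ge c\sqrt{mn}$, which exceeds $B$ for a large constant $C_1$.

We prove (c) and (d) together, setting $k=1$ in (c). By (b), we may assume $k\le\sqrt{B/\ln B}$. Let
$$w=\frac{c_1}{k\sqrt{\ln B}},\qquad n=\frac{C_2B}{w\sqrt m},$$
with $c_1$ small and $C_2$ large. For large $B$, we have $1\le n\le B^2$.

If $P_0[A\le5n]\ge1/100$, Lemma 1(b) gives $L\ge c/(mn)\ge cwB^{-3/2}$, as required. Otherwise, we claim that
$$P_x[A\le n]\le1/2\qquad\text{for all }x\in[0,w].\tag{13}$$

Given (13), we have $\mathrm{err}(x)+P_x[T>n]\ge1/2$ on $(0,w]$. One of the two terms is at least $1/4$ on a set of measure $w/2$. If it is the second, then $R\ge c\sqrt m\,nw=cC_2B>B$, which is excluded. So it is the first, and $L\ge cw^2/m\ge cwB^{-3/2}$, because $w\ge c_1/\sqrt B$.

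It remains to prove (13). By (2) and (3), we can choose $c_1$ so that every single-round probability with $a(0)\ge B^{-5}$ satisfies
$$2^{-1/(2k)}\le a(x)/a(0)\le2^{1/(2k)}\qquad(0\le x\le w).\tag{14}$$

*Round-dependent policies.* Let $a_t$ be the acceptance probability in round $t$. Since $\prod_{t\le n}(1-a_t(0))\ge0.99$, we have $\sum_{t\le n}a_t(0)\le0.02$. Applying (14) to $(1-B^{-4})a_t+B^{-4}$ gives $a_t(x)\le2a_t(0)+2B^{-4}$. Summing over $t\le n$ proves (13).

*Policies with $k$ labels.* The label is a Markov chain with an additional absorbing state "accepted." Modify it in two ways. Before each step, move to a second absorbing state with probability $1-e^{-1/n}$. In each step, with probability $B^{-4}$, jump to a uniformly random one of the original $k+1$ states. The probability $F(x)$ of ending in "accepted" satisfies
$$|F(x)-E_x[e^{-A/n}]|\le nB^{-4}.$$

We use the forest formula (Freidlin and Wentzell 1984, Chapter 6, Lemma 3.3). Consider all ways to choose one outgoing edge from each nonabsorbing state without creating a cycle. Weight each choice by the product of its transition probabilities. Then $F(x)$ is the fraction of the total weight carried by choices that lead from the initial state to "accepted."

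Each weight has $k$ factors, each of which is constant in $x$ or obeys (14). Therefore
$$F(x)\le2F(0)\le2(0.01+e^{-5}+o(1))<0.04.$$
Finally, $P_x[A\le n]\le e\,E_x[e^{-A/n}]<1/2$. ∎

### A.6 Proof of Theorem 4

In each case, we bound $L$ and $R$ for every best response at every prestige $v\in I$. Lemma 2 then supplies an equilibrium.

**Part (a).** Take $m=\lfloor B\rfloor$ and accept only in round 1, when $Y_1\ge0$. Whatever her signal, the author is accepted with probability at least $c$. She therefore submits when $\eta$ is close to 1. The loss is at most $C\kappa^2\int|x|\Phi(-|x|)\,dx=O(1/B)$.

**Conventions for (b) and (c).** It suffices to obtain $R=\tilde O(B)$ for integer $B$, since we can then divide $B$ by a power of $\ln B$. Call a quantity *negligible* if it is $O(B^{-j})$ for every $j$. Put
$$H=\ln B,\qquad w_t=\frac{\ln(Bt)}{\sqrt t},\qquad n(y)=\lceil H^3/y^2\rceil.$$
For large $B$, we have $w_t\le y/4$ whenever $y\ge1/B$ and $t\ge n(y)$.

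Let $Z_t$ be the event that $|W_s/s-X|>w_s$ for some $s\ge t$. Call round $t$ *atypical* if $|W_t/t-X|>w_t$, or if the author's posterior probability of $Z_t$ after round $t$ exceeds $B^{-8}$. By Gaussian tail bounds, $\sum_tP_x[Z_t]$ is negligible uniformly in $x$. By Markov's inequality, the expected number of atypical rounds is negligible.

If $X=-y\le-1/B$ and round $t\ge n(y)$ is typical, then
$$W_t/t+w_t\le-y/2.\tag{15}$$

**Part (b).** Take $m=1$, $\delta=B^{-7}$, and a cap of $B^2$ submissions. Accept when $W_t/t\ge w_t$. This is review following, because the posterior mean is increasing in $W_t$.

Let $y_0=2H^{3/2}/B$. Papers with $|X|\le y_0$ contribute $\tilde O(B^{-2})$ to the loss and $\tilde O(B)$ to the burden. Outside $Z_1$, no bad paper is accepted, and a paper with $X\ge y_0$ has $A\le n(X)$.

Let $\pi$ be the author's posterior probability of acceptance if she continues to the cap. Continuing yields at least $\eta^{B^2}(1+(v-1)\pi)$, so she quits only when $\pi\le CB^{-5}$. Hence $D\ge1$ and $\Pr[D<A<\infty]\le CB^{-5}$. Papers with $X>2H$ are accepted in round 1, except with negligible probability. Altogether, $L=\tilde O(B^{-2})$.

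If $X=-y\le-y_0$ and round $n(y)$ is typical, then (15) gives $\pi\le B^{-8}$. Continuing yields at most $\eta+vB^{-8}<1$, so she quits. Thus $T\le n(|X|)$ whenever $|X|\ge y_0$, outside an event of negligible probability. Since always $T\le B^2$, integration gives $R=\tilde O(B)$.

**Part (c).** Theorem 2 covers $k\le H^2+2$, and labels may be left unused. It therefore suffices to give a policy with $k+2$ labels when $H^2\le k\le\sqrt B/H$. Set
$$m=B,\qquad N=k\sqrt B,\qquad\delta=1/N,\qquad y_0=N^{-1/2}\le1/k.$$
We show that $L=\tilde O(\kappa^2/N)$ and $\mathbb E[T]=\tilde O(1)$.

*The policy.* In round 1, accept if $Y_1\ge H$, and bar the paper permanently if $Y_1\le-H$. Otherwise start a counter $J$ at $0$. In later rounds, increase $J$ by one if $Y_t\ge\gamma$, and otherwise decrease it by one unless it is $0$. Accept when $J=k$. The labels are "new," "barred," and $0,\dots,k-1$. The threshold $\gamma$ is chosen below.

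All authors submit once, because immediate acceptance has conditional probability at least $c$. Barred authors quit at once. Uniformly in $x$, wrong decisions in round 1 have negligible probability. So does entering the counter when $|x|>2H$.

*Calibration.* Given $X=x$, the log-odds of a down step are
$$\theta(x)=\ln\frac{\Phi(\gamma-x)}{\Phi(x-\gamma)}.$$
By (3), $c\le-\theta'(x)\le C(1+|x-\gamma|)$. For a value $\theta$, put $r=e^\theta$ and $\beta=\delta/\eta$. Define $\psi_{-1}=\psi_0=1$ and
$$\psi_{j+1}-\psi_j=r(\psi_j-\psi_{j-1})+\beta(1+r)\psi_j.$$
Then $\psi_j$ increases in $j$, and $\eta^t\psi_{J_t}$ is a martingale until acceptance.

The function $\Psi(\theta)=\psi_k$ is a polynomial in $e^\theta$ of degree $k$ with nonnegative coefficients. So $\Psi$ is increasing and convex, and $\ln\Psi$ is $k$-Lipschitz. The recursion gives $\Psi(\theta)\ge\beta e^{k\theta}$ and $\Psi(0)-1\le2\beta k^2\Psi(0)$. Since $k^2/N\le1/H$, we have $\Psi(0)=1+o(1)$.

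There is therefore a unique $\theta_0$ with $\Psi(\theta_0)=v/\eta$, and $c/k\le\theta_0\le CH/k$. Choose $\gamma$ so that $\theta(0)=\theta_0$. Then $\gamma=\Theta(\theta_0)$. It is continuous in $v$, and the counter reaches $k$ almost surely, so the continuity condition of Lemma 2 holds.

Never quitting from $J=0$ has utility $u(x)=\Psi(\theta_0)/\Psi(\theta(x))$. This is increasing, with $u(0)=1$. Comparing $\Psi$ with its chord over $[0,\theta_0]$, and using the Lipschitz bound, gives
$$|u(x)-1|\ge\frac cH\min\{1,k|x|\},\qquad1-u(-y)\le C\min\{1,ky\}\quad(y\ge0).\tag{16}$$

For any continuation from $J=0$, restart the clock and let $\omega(x)=E_x[\eta^D;D<A]$. Optional stopping gives $\Psi(\theta(x))E_x[\eta^A;A\le D]+\omega(x)\le1$. Hence its expected utility given $x$ is at most
$$1+(u(x)-1)(1-\omega(x)).\tag{17}$$
Equality holds if the author quits only at $J=0$.

*Four random walk estimates.* Let the counter start at $0$, and count time in counter steps.

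1. The expected time until it is next in $\{0,k\}$ is at most $k^2+1$. Indeed, in the interior, either $J^2$ or $(k-J)^2$ has drift at least 1, according to the direction of the walk's drift.
2. For $x=-y\le0$, the expected wait from any fixed time until it is in $\{0,k\}$ is at most $(r+1)/(r-1)^2\le C/(y+1/k)^2$. Indeed, without absorption we have $P_x[J_t\ge j]\le r^{-j}$, and descending one level takes $(r+1)/(r-1)$ steps on average.
3. For $x\le0$ and any stopping time $\nu\le A$, we have $P_x[\nu=A]\le C\delta E_x[\nu]$. Indeed, with $\psi$ evaluated at $\theta_0$, the process $\psi_{J_t}$ is at least 1 and has drift at most $\beta v/\eta$. It starts at 1 and equals $v/\eta$ on acceptance.
4. For $x\ge-1/k$, we have $E_x[A]\le(\Psi(\theta(x))-1)/\beta\le CN$, since $\psi_{J_t}$ has drift at least $\beta$. For $x\ge2\gamma$, the upward drift of $J$ gives $E_x[A]\le Ck/\min\{1,x\}$.

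*Bad papers.* Let $X=-y\le-y_0$. Suppose $J=0$ after a typical round $t\ge n(y)$. By (15), the author assigns probability at least $1-B^{-8}$ to $X\le-y_0/2$. Any continuation with another submission has $\omega\le\eta$. By (16) and (17), its utility at those qualities is at most $1-B^{-2}$. She therefore quits.

Let $\nu$ be the first round $t\ge n(y)$ after which $J=0$, or $A$ if that is earlier. By estimate 2, its expectation given entry to the counter is at most $n(y)+C/y^2$. Every later excursion begins at an atypical round. Atypicality is determined by $X$ and the past, so by estimate 1 the expected total length of these excursions is negligible.

Up to negligible terms, a paper with $y_0\le y\le2H$ thus uses $\tilde O(1/y^2)$ rounds. By estimate 3, it is accepted with probability $\tilde O(1/(Ny^2))$. These papers contribute $\tilde O(\kappa^2/N)$ to $L$ and $\tilde O(\kappa\sqrt N)$ to $\mathbb E[T-1]$. Papers with $y>2H$ contribute negligibly, since they almost never enter the counter.

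*The burden.* By estimate 4, the ranges $[-y_0,2\gamma]$ and $[2\gamma,2H]$ contribute $\tilde O(\kappa N/k)$ and $\tilde O(\kappa k)$ to $\mathbb E[T-1]$. The range $x>2H$ contributes negligibly. Hence
$$\mathbb E[T]\le1+\tilde O\big(\kappa(\sqrt N+N/k+k)\big)=\tilde O(1).$$

*Good papers.* Let $E$ be the event that the paper enters the counter and is later abandoned. We claim that
$$\Pr[E,\ X\ge y]=\tilde O\big(\kappa/(Ny)\big)\qquad(y_0\le y\le2H).\tag{18}$$

Consider the following deviation at the moment of quitting. The author continues and runs a private copy of the counter, started at $0$. The real counter is never below her copy, so her utility is at least what it would be if the copy decided acceptance. She raises an *alarm* at the first $s\le n(y)$ for which the average of the $s$ new scores, plus $w_s$, is below $y$. If there is no alarm, she never quits.

For $x\ge y$, an alarm has negligible probability. For $x\le0$, it occurs by time $n(y')$ except with negligible probability, where $y'=\max\{y,|x|\}$.

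Let $\Delta(x)$ be the utility of this plan under the private counter, minus 1. It depends on the past only through $x$, and $\Delta\ge-1$. Since quitting was conditionally optimal,
$$\mathbb E[\Delta(X);E]\le0.\tag{19}$$
The range $x<-2H$ contributes negligibly to (19). We specify the response to an alarm in two cases.

- **If $y\ge1/k$, she quits at the alarm.** By (16), $\Delta(x)\ge c/H$ for $x\ge y$. For $0\le x<y$, both quitting and never quitting have continuation value at least 1, so $\Delta(x)\ge-\delta n(y)$. For $x<0$, we have $\Delta(x)\ge-\delta n(y')$ up to a negligible term. The negative terms in (19) total $\tilde O(\kappa\delta/y)$, which proves (18).

- **If $y<1/k$, she quits once the alarm has occurred and her counter is at $0$.** Equality holds in (17). So $\Delta(x)\ge0$ for $x\ge0$, and $\Delta(x)\ge cky/H$ for $x\ge y$. For $-2H\le x<0$, let $\nu$ be the first time at or after $n(y')$ when her counter is $0$, or $A$ if earlier. Up to a negligible term, $1-\omega(x)\le\delta E_x[\nu]+P_x[\nu=A]$. By estimates 2 and 3, this is $\tilde O(\delta/y'^2)$. By (16), $\Delta(x)\ge-\tilde O(k|x|\delta/y'^2)$. The negative terms in (19) total $\tilde O(\kappa k\delta)$, which again proves (18).

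By (18), each dyadic range $[y,2y]$ contributes $\tilde O(\kappa^2/N)$ to the loss, and $O(H)$ such ranges cover $[y_0,2H]$. Papers with $|X|\le y_0$ contribute $O(\kappa^2/N)$. Together with the bound for bad papers,
$$L=\tilde O(\kappa^2/N)=\tilde O\big(B^{-3/2}/k\big).\qquad∎$$
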